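# Universal Tests for Conditional Independence: Classification and Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $A,B,C$ be disjoint sets of coordinates of a multichannel stationary ergodic process. We ask when one sample path can decide, eventually almost surely and over every finite alphabet, whether $X_A$ and $X_B$ are conditionally independent given $X_C$. If $A$ or $B$ is finite, a test exists exactly when $C$ is finite and every finite subset of $A\cup B\cup C$ has infinitely many translates in that set. For eventually periodic index sets, with $A$ and $B$ both allowed to be infinite, we give necessary and sufficient conditions in two cases: when $C$ is empty, and when $A\cup B\cup C$ contains every coordinate. These conditions can be checked by an algorithm. For general eventually periodic sets, with the number of channels part of the input, we prove that the existence of a test is algorithmically undecidable.**

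***Index Terms*—Conditional independence, hypothesis testing, stationary processes, undecidability**

## I. Introduction

Many structural assumptions on a time series say that two groups of coordinates are independent once a third group is known. Some can be checked from a single path, assuming only stationarity and ergodicity. Morvai and Weiss [12] gave a test, valid even for countable alphabets, for a prescribed set of words to consist of memory words. In particular, the Markov property of a given order can be tested. So can the i.i.d. property [11], [7]. On the other hand, D. Ryabko [14] showed that the independence of two processes has no consistent test of fixed level, and Yao [16] recently showed that it has no consistent test at all. Yao and Zhou [17] study that problem under restrictions on common eigenvalues. For a different obstruction, arising with i.i.d. data and continuous conditioning variables, see [15].

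These results concern particular relations. A general criterion of Ryabko [13] describes the classes that have tests of fixed level, in terms of the ergodic components of their limit points. It does not identify the independence relations that can be tested, and that is the question studied here. We work with finite alphabets.

The answer can depend on a single coordinate. The independence of the even-indexed and odd-indexed variables cannot be tested. It becomes testable when $X_0$ is moved to the odd group. It remains testable if we also condition on $X_{-2}$, and is untestable again if we condition on both $X_{-2}$ and $X_2$.

Theorem 1 settles all relations with one finite side. Theorems 2 and 3 settle the eventually periodic relations in which nothing is conditioned on, or nothing is left out. Both are governed by one combinatorial notion, that of a shielded set. Theorem 4 shows that when conditioning and omission occur together, no algorithm decides whether a single relation has a test.

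This division parallels one in the implication problem for finitely many random variables. That problem is decidable for unconditional statements [4] and for statements involving all the variables [5]. It is undecidable in general, by work of Li [10] and of Kühne and Yashfe [9]. We use the theorem of [9], together with the device of duplicating variables (cf. [10]).

Several other ideas are borrowed. The condition in Theorem 1(b) is finite embeddability [1]. Shielded sets are relatives of the stopping sets of erasure decoding [3]. Slowly diffusing rotations were used against independence tests in [14]. Lemma 1 is a variant of the compactness argument of [13], and tests for finite-state classes go back to Kieffer [8].

## II. Results

Let $I=\mathbb Z\times\{1,\dots,m\}$. The site $(t,i)$ has time $t$ and channel $i$, and $U+t$ denotes a time translate of $U\subseteq I$. The process $X=(X_v)_{v\in I}$ takes values in a finite alphabet, and $X_U$ is its restriction to $U$. Write $T$ for the shift and $\mathcal I$ for the invariant $\sigma$-field. In the weak topology the stationary laws form a compact space, and the ergodic ones form a Polish space $\mathcal E$.

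Fix disjoint $A,B,C\subseteq I$ with $A$ and $B$ nonempty. Put $W=A\cup B\cup C$ and $D=I\setminus W$. Let $\mathcal H$ be the set of stationary laws satisfying the hypothesis
$$X_A\perp X_B\mid X_C .$$

*Definition 1:* A test is a sequence of functions $TEST_n$ of the observations at times $1,\dots,n$, with values YES and NO. The hypothesis is *testable* if, for every finite alphabet, some test is eventually almost surely correct under every ergodic law. It is *untestable* if, for some finite alphabet, no test has error probability tending to zero under every ergodic law.

We describe the two tools used throughout. Both assume that $C$ is finite.

A *residual of range* $\ell\ge1$ for a stationary law $\mu$ is a function
$$F=1_w1_b\,\bigl(\mu(w)1_a-\mu(w\cap a)\bigr).$$
Here the event $w$ fixes the value of $X_C$, the events $a$ and $b$ are determined by $X_A$ and $X_B$ respectively, and all three involve only times in $[-\ell,\ell]$. We have $\mu\in\mathcal H$ if and only if all residuals have mean zero, so $\mathcal H$ is closed. Put $\langle F\rangle_n=n^{-1}\sum_{t=n+1}^{2n}T^tF$. By Lemma 1 in the Appendix, either of the following conditions implies testability.

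**(T1)** $E_\mu(F\mid\mathcal I)=0$ for every $\mu\in\mathcal H$ and each of its residuals.

**(T2)** Every ergodic $P\in\mathcal H$ has a constant $c$ such that $E_P\langle F\rangle_n^2\le c\ell/n$ for all $n,\ell$ and all its residuals of range $\ell$.

For the negative results, fix a modulus $p\ge1$ and a drift $\alpha$. A *phase process* with parameter $\sigma\ge0$ is the stationary process in $\mathbb R/\mathbb Z$ for which $\varphi_0,\dots,\varphi_{p-1}$ are independent and uniform, and
$$\varphi_{t+p}=\varphi_t+\alpha+\sigma\xi_t$$
with independent standard normal increments $\xi_t$. Take finitely many independent phase processes $\varphi^j$, with parameters $\sigma_j$, and weights $\varepsilon_j>0$ of sum less than $1/2$. Given the phases, let the $\eta_t$ be independent signs with means $\sum_j\varepsilon_j\cos2\pi\varphi^j_t$.

We call $\eta$ a *signal*, and let $\eta'$ be an independent copy. A signal has mean zero, and its restrictions to the residue classes modulo $p$ are independent. It is *regular* if all $\sigma_j>0$, and then it is mixing. It is *frozen* if the last $\sigma_j$, and no other, is zero. In that case $\varphi,\varphi',\varepsilon$ refer to the last term, and for irrational $\alpha$ the ergodic theorem gives
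$$\frac1n\sum_{k=1}^n\eta_{r+kp}\,e^{-2\pi ik\alpha}\longrightarrow\frac\varepsilon2\,e^{2\pi i\varphi_r}\quad\text{almost surely.}\tag{1}$$
By Lemma 2, the hypothesis is untestable if signals can be encoded so that regular signals satisfy it while the ergodic components of frozen signals violate it.

To *share* a sign over a finite set means to give its sites uniformly random signs with that product. Any proper subfamily of the shares consists of independent fair signs, independent of the shared sign.

Call $W$ *recurrent* if each of its finite subsets has infinitely many translates in $W$.

**Theorem 1:**

(a) If $C$ is infinite or $W$ is not recurrent, the hypothesis is untestable.

(b) If $C$ is finite and every finite subset of $W$ has a translate inside $B$, the hypothesis is testable.

*Proof:* Suppose that $C$ is infinite. Let $c_1,c_2,\dots$ be distinct times of sites of $C$ in one channel $i_0$. By Weyl's theorem there is an irrational $\alpha$ such that $(c_k\alpha)$ is equidistributed modulo one. Consider the processes
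$$X_{(t,i)}=f_i(u+t\alpha),$$
where $u$ is uniform and the $f_i$ are $\pm1$-valued step functions. By Rokhlin's lemma they are dense among the ergodic sign-valued processes. They remain dense if we require $\hat f_{i_0}(1)\ne0$. The averages of $X_{(c_k,i_0)}e^{-2\pi ic_k\alpha}$ converge to $\hat f_{i_0}(1)e^{2\pi iu}$. Thus $X_C$ determines $u$, hence all of $X$, and the hypothesis holds.

Now choose $v\in A$, $v'\in B$ and a short arc $J$. Whenever $u+t\alpha\in J$, overwrite $X_{v+t}$ and $X_{v'+t}$ by one fresh fair sign. If $J$ is short enough, no site is overwritten twice, and the same averages still determine $u$. On $\{u\in J\}$, the variable $X_v=X_{v'}$ is a fair sign given $X_C$. So the hypothesis fails for an arbitrarily close ergodic process. Both $\mathcal H\cap\mathcal E$ and its complement are therefore dense in $\mathcal E$. By Baire's theorem the indicator of $\mathcal H$ is not a pointwise limit on $\mathcal E$ of the continuous functions $P\mapsto P(TEST_n=YES)$.

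Suppose next that $C$ is finite and $W$ is not recurrent. As the finite set $U\subseteq W$ grows, the sets $\{t:U+t\subseteq W\}$ decrease and become finite. They stabilize at $\{t:W+t\subseteq W\}$, a finite subsemigroup of $\mathbb Z$, which must be $\{0\}$. Fix such a $U$ containing $C$ and meeting both $A$ and $B$.

Take $p=1$ and $\alpha=0$. Share each $\eta_t$ independently over $U+t$, and let $X_v$ list the shares received by $v$. Only $\eta_0$ has all its shares in $W$. For a regular signal the coordinates of $X_W$ are therefore independent. In almost every ergodic component of a frozen signal, $E\eta_0=\varepsilon\cos2\pi\varphi_0\ne0$. The product of the shares of $\eta_0$ in $A$ has conditional mean zero given $X_C$, so the hypothesis would force $E\eta_0=0$. Lemma 2 now gives (a).

For (b), let $\mu\in\mathcal H$ and let $F$ be a residual depending on the finite set $U\subseteq W$. There are $s_1,s_2,\dots$ with $U+s_j-s_i\subseteq B$ whenever $j<i$. Indeed, given $s_1,\dots,s_i$, move the finite subset $\bigcup_{j\le i}(U+s_j-s_i)$ of $W$ into $B$ by a translation $t$, and put $s_{i+1}=s_i-t$.

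Since $F$ is orthogonal to every function of $X_B$, the functions $T^{s_i}F$ are pairwise orthogonal. They all have the same conditional expectation given $\mathcal I$. Averaging $n$ of them gives $\|E(F\mid\mathcal I)\|_2\le n^{-1/2}$, and (T1) follows. ∎

*Corollary 1:* If $A$ or $B$ is finite, the hypothesis is testable when $C$ is finite and $W$ is recurrent, and untestable otherwise.

Indeed, if $A\cup C$ is finite, only finitely many translates of a finite set meet it.

From now on $A,B,C$ are *eventually periodic*. This means that, for some $q$, each agrees with a $q$-periodic set at all large positive times, and with a $q$-periodic set at all large negative times. Denote these periodic sets by $A^+,A^-$, and similarly for $B$ and $W$. Put
$$A^\circ=A\cap A^+,\qquad B^\circ=B\cap B^+,\qquad \Delta=(A\cup B)\setminus(A^\circ\cup B^\circ).$$

*Definition 2:* A nonempty set $S\subseteq I$ is *shielded* if every translate of $S$ contained in $A\cup B$ is contained in $A^\circ$ or in $B^\circ$.

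**Theorem 2:** Let $A,B$ be eventually periodic and let $C=\emptyset$. If $W$ is contained in neither $W^+$ nor $W^-$, the hypothesis is untestable. Otherwise, reverse time if necessary so that $W\subseteq W^+$. Then the hypothesis is untestable if each of $A$ and $B$ contains a finite shielded set, and it is testable in all other cases.

*Proof:* If $W$ is recurrent, translate larger and larger finite subsets of $W$ far away inside $W$. Along a subsequence the translations have one sign, say positive, and one residue $s$ modulo $q$. Then $W+s\subseteq W^+$. It follows that $W^++s\subseteq W^+$, and periodicity gives equality. Hence $W\subseteq W^+$, and the first assertion follows from Theorem 1. Assume $W\subseteq W^+$ from here on.

Let $S\subseteq A$ and $S'\subseteq B$ be finite and shielded. Take $p=q$ and $\alpha$ irrational. Share $\eta_t$ over $S+t$ and $\eta'_t$ over $S'+t$, and let each site list its shares. A translate not contained in $W$ contributes only independent fair signs to $X_W$. For $t$ in a fixed residue class modulo $q$, the sets $S+t$ contained in $W$ all lie in $A^\circ$ or all lie in $B^\circ$. The same is true for $S'$. Hence $X_A\perp X_B$ for regular signals. For frozen signals, (1) shows that $X_A$ determines $\varphi_0$ and $X_B$ determines $\varphi'_0$. Lemma 2 gives untestability.

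Conversely, suppose that $A$ contains no finite shielded set, the case of $B$ being symmetric. Let $\mu\in\mathcal H$. Translating finite sets to the right gives $X_{A^+}\perp X_{B^+}$. Together with $X_A\perp X_B$, this makes the restrictions of $X$ to
$$A^\circ,\qquad B^\circ,\qquad A\cap B^+,\qquad B\cap A^+$$
jointly independent.

Let $\Pi$ be the orthogonal projection onto the closed span of the eigenfunctions of $T$. By Wiener's lemma, $\Pi f=0$ if and only if the Cesàro means of $|E(f\,T^{kq}f)|$ tend to zero. Call a finite set $U$ *quiet* if $\Pi f=Ef$ for every function $f$ of $X_U$. Translates of quiet sets are quiet.

Split a finite $U\subseteq W$ into its parts $U_1,U_2,U_3$ in $A^\circ,B^\circ,\Delta$, and let $f_j$ be a real function of $X_{U_j}$. For large $k$ we have $U+kq\subseteq A^\circ\cup B^\circ$. So if $Ef_3=0$, the function $f_1f_2f_3$ is orthogonal to its translates by large multiples of $q$, and $\Pi$ annihilates it. Moreover, the correlation of $f_1f_2$ at lag $kq$ is the product of those of $f_1$ and $f_2$. Therefore
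$$\Pi(f_1f_2f_3)=Ef_1\,Ef_3\,\Pi f_2\quad\text{if }U_1\text{ is quiet.}\tag{2}$$
In particular, $U$ is quiet if $U_1$ and $U_2$ are.

Suppose that some finite subset of $A^\circ$ is not quiet, and let $S$ be a minimal one. Every translate $U\subseteq W$ of $S$ is also minimal among nonquiet sets, so $U=U_1$ or $U=U_2$. Then $S$ is shielded, contrary to assumption.

Thus (2) always applies. By linearity and the joint independence above, $\Pi(fg)=Ef\,\Pi g$ whenever $f$ and $g$ depend on finitely many sites of $A$ and $B$ respectively. Conditioning on $\mathcal I$ gives (T1). ∎

With conditioning the criterion becomes asymmetric. Even a side with no finite shielded set may carry a periodic clock that $X_C$ cannot read.

**Theorem 3:** Let $A,B,C$ be an eventually periodic partition of $I$, with $C$ finite. The hypothesis is untestable if one of $A,B$ contains a finite shielded set and the other contains a periodic shielded set. It is testable in all other cases.

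*Proof:* Suppose that $S\subseteq A$ is periodic and shielded, and that $S'\subseteq B$ is finite and shielded. If $C=\emptyset$, each point of $S$ is shielded and Theorem 2 applies. So let $C\ne\emptyset$.

Let $L$ be a period of $S$ divisible by $q$. Take $p=L$ and $\alpha=1/2$. Let $\Theta$ be uniform modulo $2L$ and independent of the signal. A site $v$ at time $t$ records:

- $\Theta+t$ modulo $L$;
- $\Theta+t$ modulo $2L$, if $v\in S-\Theta$;
- $\eta_s$, for each $s\equiv-\Theta\pmod L$ such that $v\in S'+s$.

Now $X_C$ reveals $\Theta$ modulo $L$. The remaining bit of $\Theta$ is either revealed by $X_C$ or confined to one of $A,B$. The recorded values $\eta_s$ not revealed by $X_C$ are likewise all confined to one side. The bit and the signal remain independent given $X_C$. Hence regular signals satisfy the hypothesis.

For a frozen signal, the value $\kappa=\cos2\pi\varphi_s$ at the times $s\equiv-\Theta\pmod{2L}$ is invariant and almost surely nonzero. Fix an ergodic component with $\kappa\neq0$ and consider the event $\Theta\in\{0,L\}$. On it $X_A$ reveals $\Theta$. So does $X_B$, because the averages of $\eta_{2Lk}$ tend to $\varepsilon\kappa$ if $\Theta=0$ and to $-\varepsilon\kappa$ if $\Theta=L$. But $X_C$ does not, since every finite pattern of signs is possible in both cases. The hypothesis fails, and Lemma 2 gives untestability.

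For the converse, note that a finite shielded $S\subseteq A$ yields the periodic shielded set $S+L\mathbb Z\subseteq A$, for any sufficiently large multiple $L$ of $q$. Up to symmetry, two cases remain: neither side contains a finite shielded set, or $A$ contains no periodic shielded set.

Call the atoms of the algebra generated by the translates of $A^+$ and $A^-$ *classes*. There are finitely many, and they are $q$-periodic. Fix an ergodic $P\in\mathcal H$ and take $N$ as in Lemma 3. In the rest of the proof, a *component* is an ergodic component of $P$ under $T^N$. Under each component the classes are independent and all translates of the hypothesis hold.

*Step 1: A class with no finite shielded subset carries a Markov chain.* Call a union $K$ of classes *pure* if, for every $t$, it lies in $A^++t$ or in $B^++t$. A single class is pure. Let $K$ be pure and contain no finite shielded set. Put
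$$C_t=K\cap(C+t),\qquad \Delta_t=K\cap(\Delta+t).$$
By purity, $\Delta_t$ is one of $K\cap(A+t)$ and $K\cap(B+t)$. So under every component
$$X_{\Delta_t}\perp X_{K\setminus(\Delta_t\cup C_t)}\mid X_{C_t}.\tag{3}$$
A nonempty finite $U\subseteq K$ is not shielded, so some $t$ satisfies $U\cap C_t=\emptyset$ and $U\cap\Delta_t\ne\emptyset$.

Suppose that all the $\Delta_t$ are finite. By periodicity the sets $\Delta_t\cup C_t$ have time diameter at most some $r$. Condition on finitely many sites of $K\setminus U$, including all those within distance $r$ of $U$. We can then generate $X_U$ as follows. Choose $t$ as above. Draw $X_{U\cap\Delta_t}$ from the law of $X_{\Delta_t}$ given $X_{C_t}$, conditioned further on the known values in $\Delta_t\setminus U$. Continue with $U\setminus\Delta_t$.

By (3), this procedure gives the correct conditional law. It uses only values within distance $r$ of $U$. For $N\ge r$, the blocks of $X_K$ of time length $N$ thus form a stationary Markov random field. By Lemma 4 they form a Markov chain.

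If instead $K$ is a single class and some $\Delta_t$ is infinite, then $\Delta_t$ contains all sites of $K$ far to the left and none far to the right. In that case (3) says directly that the block process is Markov of finite order.

Replace $N$ by a suitable multiple. Every class with no finite shielded subset then carries, in $N$-blocks, an irreducible aperiodic first-order chain under every component. If $A$ contains no finite shielded set, this applies to all classes in $A^+$, since a finite subset of $A^+$ can be translated into $A$. If neither side contains one, it applies to all classes, and Lemma 1 gives testability.

*Step 2: If $A$ contains no periodic shielded set, all components compatible with a given value of $X_C$ have the same marginal on $A^+$.* Suppose not. By Lemma 3(c), there are distinct components, compatible with one value $w$, that have the same marginal on $B^+$. Their marginals on $A^+$ are irreducible chains. Each therefore has a periodic point in its support that agrees with $w$ on $C\cap A^+$. Complete these two points by a common configuration from the support on $B^+$. The resulting configurations agree outside an $L$-periodic set $S_0\subseteq A^+\setminus C$, where $L$ is a multiple of $N$.

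Consider all triples $(\nu,\nu',S)$ such that:

- $\nu,\nu'$ are distinct components with the same marginal on $B^+$;
- $S\subseteq S_0$ is $L$-periodic, possibly empty;
- some $x\in\operatorname{supp}\nu$ and $x'\in\operatorname{supp}\nu'$ agree outside $S$.

Let $K\subseteq A^+$ be the union of the classes on which the marginals of $\nu$ and $\nu'$ differ. Choose a triple with $K$ minimal and, for this $K$, with $S$ minimal. The supports are products over the classes, so $S\subseteq K$.

Let $t$ satisfy $S\cap(C+t)=\emptyset$. Then $x$ and $x'$ agree on $C+t$. By Lemma 3 there is a component $\nu''$ with the marginal of $\nu'$ on $A^++t$ and that of $\nu$ on $B^++t$. By part (b) of that lemma, its support contains the configuration $x''$ that equals $x'$ on $A+t$ and $x$ elsewhere. If $K$ met both $A^++t$ and $B^++t$, the triple $(\nu,\nu'',S)$ would contradict the minimality of $K$. So $K$ lies in one of them.

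Suppose $K\subseteq A^++t$. Then $\nu''=\nu'$, and we may replace $x'$ by $x''$, which differs from $x$ only on $S\cap(A+t)$. Repeat this at all the shifts $t+kL$ and pass to the limit. We obtain a point of $\operatorname{supp}\nu'$ that differs from $x$ only on the $L$-periodic set
$$S\cap\bigcap_{k\in\mathbb Z}(A+t+kL).$$
Minimality gives $S\subseteq A+t$, and hence $S\subseteq A^\circ+t$. Symmetrically, $K\subseteq B^++t$ gives $S\subseteq B^\circ+t$.

Thus $S$, if nonempty, is shielded, and the choice $t=0$ shows that $S\subseteq A$. By assumption, $S=\emptyset$. It follows that $K$ is pure and that $x$ belongs to both supports.

By Lemma 3(b) and the independence of the classes, the law of $X_{\Delta_t}$ given $X_{C_t}=z$ is the same under $\nu$ and $\nu'$ whenever $z$ is possible under both. Indeed, if $K\subseteq A^++t$, then $\Delta_t\subseteq B+t$, and the two components agree on $B^++t$. The other case is symmetric.

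No $\Delta_t$ can be infinite. Otherwise it would contain the far left part of a class in $K$. Taking $z$ from $x$ and applying the ergodic theorem, we would find that $\nu$ and $\nu'$ agree on that class.

The procedure of Step 1, started from boundary values taken from $x$, therefore runs identically under $\nu$ and $\nu'$. Apply it to longer and longer intervals of blocks. An irreducible aperiodic finite chain, conditioned on two receding endpoints, converges to its stationary law. Hence $\nu$ and $\nu'$ agree on $K$, a contradiction.

*Step 3: In the situation of Step 2, (T2) holds.* Fix $w$ with $P(w)>0$. The law $P(\cdot\mid w)$ is a finite mixture of laws $\nu(\cdot\mid w)$. Under all these $\nu$, the process $X_{A^+}$ is the same irreducible aperiodic chain, and it is independent of $X_{B^+}$.

So there are $c$ and $\rho<1$ with the following property for all large $\ell$ and all $t>2\ell$. Under $P(\cdot\mid w)$, the parts of $X_A$ at times in $[-\ell,\ell]$ and in $[t-\ell,\infty)$ are within $c\rho^{t-2\ell}$ of being independent, in total variation. Conditioning further on $X_B$ does not change the law of $X_A$. A residual of range $\ell$ therefore satisfies
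$$|E(F\,T^tF)|\le2c\rho^{t-2\ell}\qquad(t>2\ell).$$
Summing these correlations gives (T2). ∎

*Corollary 2:* There is an algorithm that decides testability for eventually periodic hypotheses with $C=\emptyset$ or $D=\emptyset$.

*Proof:* Infinite $C$ is covered by Theorem 1, and the inclusions $W\subseteq W^\pm$ are finite checks. Whether $S-t$ lies in $A\cup B$, $A$, $B$, $A^\circ$ or $B^\circ$ is determined by finitely many data. These are $t$ modulo $q$, the restriction of $S$ to a window of fixed length around $t$, and the sites modulo $q$ that $S$ occupies on each side of the window. Take the data allowed by Definition 2 as vertices of a finite graph, with edges given by moving the window one step. The search for finite or periodic shielded sets becomes a search for paths or closed walks in this graph, keeping track of the residues occupied. ∎

*Remark 1:* Consider the example of the Introduction. For the even and odd integers, singletons are shielded. After $0$ is moved to the odd side, no finite set is shielded, as one sees by translating its least element to $0$. This remains so when $-2$ is removed from the even side. When both $-2$ and $2$ are removed, whether by conditioning or by omission, $\{4,6\}$ and $\{1,3\}$ are shielded.

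*Remark 2:* Periodic shielded sets are needed in Theorem 3. For two channels $X,Y$, consider the hypothesis that $(X_0,Y_{\mathbb Z})$ is independent of the remaining coordinates of $X$ given $X_{-k}$. It is testable for $k=1$. It is untestable for $k=2$, since the odd times of $X$ then form a shielded set. In neither case does the channel $X$ contain a finite shielded set.

We now allow both $C$ and $D$ to be nonempty.

**Theorem 4:** No algorithm, given $m$ and eventually periodic $A,B,C\subseteq\mathbb Z\times\{1,\dots,m\}$, decides whether the hypothesis is testable in the sense of Definition 1. This holds even if $C$ and $D$ are finite, and even if tests are only required to be consistent in probability.

*Proof:* A *system* on a finite set $E$ is a finite list of requirements on random variables $(Y_e)_{e\in E}$. Each requirement says either that a given subfamily $Y_J$ is independent, or that $Y_e$ is a function of $Y_G$, where $e\notin G$. By Lemma 5 it is undecidable whether a system has a finite-valued solution in which some variable is nonconstant. We construct a hypothesis that is untestable if there is such a solution and testable if there is none.

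Use channels $Z_e,Z'_e$ for $e\in E$, and one more channel $R$. The values at a fixed time form a *column*. For a given column, let $O$ denote all the other columns. Consider the following statements about that column.

1. For each $e$: given $Z'_e$, the variable $Z_e$ is independent of the remaining channels together with $O$. The same holds with $Z_e$ and $Z'_e$ exchanged.
2. For each required dependence $(e,G)$: $Z_e\perp(Z'_e,O)\mid Z_G$.
3. For each required independent set $J$ and each $e\in J$: $Z_e\perp(Z_{J\setminus\{e\}},O)$.
4. $R\perp O$.

List these statements as $\mathsf b_j\perp(\mathsf a_j,O)\mid\mathsf c_j$ for $1\le j<q$, where $\mathsf a_j,\mathsf b_j,\mathsf c_j$ are disjoint sets of channels. At time $j$, put these three sets in $A,B,C$ respectively, and omit the other channels. Put all columns at times divisible by $q$ in $B$. Put all remaining columns in $A$.

The classes are now the residue classes of time modulo $q$. For a law under which they are independent, the hypothesis holds if and only if the $j$th statement holds at time $j$ for every $j$.

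Suppose first that the system has only constant solutions. Let $P\in\mathcal H$ be ergodic, and work under a component $\nu$ from Lemma 3. The classes are independent and all translates of the hypothesis hold. So every column satisfies all the statements.

Fix a column. Let $Y_e$ be the conditional law, given $(Z_e,Z'_e)$, of all other coordinates of the process. This random variable takes finitely many values. By 1, it is a function of $Z_e$ alone and also of $Z'_e$ alone. Given $Y_e$, the pair $(Z_e,Z'_e)$ is independent of all other coordinates.

By 2, for each required dependence, $Y_e$ is conditionally independent of itself given $Z_G$, so it is a function of $Z_G$. The last property of the preceding paragraph lets us replace $Z_f$ by $Y_f$, for one $f\in G$ at a time. Thus $Y_e$ is a function of $Y_G$. By 3 the required independences hold too. Hence $(Y_e)$ solves the system, and every $Y_e$ is constant.

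Each pair $(Z_e,Z'_e)$ is therefore independent of everything else. Together with 4, this shows that the columns are independent under $\nu$. The $N$-blocks are then i.i.d., and Lemma 1 gives testability.

Suppose now that there is a solution in which $Y_1$ is nonconstant. Choose $\psi$ with $|\psi|\le1$, $E\psi(Y_1)=0$ and $E\psi(Y_1)^2>0$. Take a signal with $p=q$ and $\alpha$ irrational. At each time $t$ take a fresh independent copy $Y(t)$ of the solution and set $Z_e=Z'_e=Y_e(t)$. Using fresh randomness, let $R_t$ be a sign with conditional mean $\eta_t\psi(Y_1(t))$.

The classes are independent. Statements 1 and 2 hold because their left sides are determined by the conditioning variables. Statement 3 holds because $Y(t)$ is independent of the other columns. Statement 4 holds because $R_t$ is fair given $\eta$ and the other columns. So regular signals satisfy the hypothesis.

Given $\eta$, the variables $R_t\psi(Y_1(t))$ are independent, with means $\eta_tE\psi(Y_1)^2$. For a frozen signal, (1) and the strong law show that $X_B$ determines $\varphi_0$ and $X_A$ determines $\varphi_1$. By Lemma 2 the hypothesis is untestable. ∎

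*Remark 3:* Theorem 4 uses arbitrarily many channels and arbitrarily large finite alphabets. It makes no assertion for a fixed number of channels or a fixed alphabet.

## III. Appendix

**Lemma 1:** If $C$ is finite, each of (T1) and (T2) implies testability. The bound in (T2) holds for an ergodic $P\in\mathcal H$ if, for some $N$, the $N$-blocks form an irreducible aperiodic Markov chain under each ergodic component of $P$ for $T^N$.

*Proof:* Under (T1), put $\mathcal H_k=\mathcal H$. Under (T2), let $\mathcal H_k$ consist of the stationary laws that satisfy its bound with $c=k$. These sets are compact and increasing, and they cover the ergodic laws in $\mathcal H$.

For fixed $w,a,b$, the norm $\|\langle F\rangle_{2^j}\|_{L^2(\mu)}$ is continuous in $\mu$ and decreases to zero on $\mathcal H_k$. By Dini's theorem the convergence is uniform. Choose increasing $n_k\ge k$ so that, under every $\mu\in\mathcal H_k$, with probability at least $1-2^{-k}$, all residuals of range $k$ satisfy $|\langle F\rangle_{n_k}|\le1/(2k^2)$.

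With averages taken at $n_k$, put
$$d=\langle1_w1_a1_b\rangle\langle1_w\rangle-\langle1_w1_a\rangle\langle1_w1_b\rangle.$$
At stage $k$, answer YES if $|d|\le1/k$ for all $w,a,b$ of range $k$. Keep this answer until the data for the next stage are available.

If $F_0$ is the residual with $b$ replaced by the sure event, then
$$\mu(w)\,d=\langle F\rangle\langle1_w\rangle-\langle F_0\rangle\langle1_w1_b\rangle.$$
For a fixed law, every positive $\mu(w)$ eventually exceeds $1/k$, and values of probability zero never occur. By the Borel–Cantelli lemma the answer is eventually YES under every ergodic law in $\mathcal H$. Under any other ergodic law some $d$ has a nonzero limit, so the answer is eventually NO.

For the last assertion, note that $\sum_{s<N}T^sF$ has mean $NE_PF=0$ under every component. The bound follows from the exponential mixing of the block chain. ∎

**Lemma 2:** Let $C$ be finite. Let a finite-valued $X$ be obtained by a fixed stationary finite-window code from $\eta,\eta'$, independent i.i.d. noise, and possibly an independent uniform periodic clock. Assume that:

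(i) for regular signals, the law of $X$ is in $\mathcal H$;

(ii) for frozen signals, almost every ergodic component of $X$ is outside $\mathcal H$.

Then the hypothesis is untestable. Condition (ii) holds if $\alpha$ is irrational and each of $X_A,X_B$ determines one of the variables $\varphi_r,\varphi'_r$.

*Proof:* Let $\mathcal K$ be the set of laws arising from regular signals. They are ergodic, and the closure of $\mathcal K$ in $\mathcal E$ is a Polish subset of $\mathcal H$. Given a test consistent in probability, this closure is covered by the closed sets
$$\{P:P(TEST_n=YES)\ge1/2\text{ for all }n\ge n_0\},\qquad n_0\ge1.$$
By Baire's theorem, one of them contains $\mathcal K\cap\mathcal O$ for some open set $\mathcal O$ meeting $\mathcal K$.

Take a signal whose code has its law in $\mathcal K\cap\mathcal O$, and add one more term to it. If the new weight is small enough, the law stays in $\mathcal O$ for every value of the new parameter $\sigma>0$. Letting $\sigma\to0$, we get a frozen signal for which YES has probability at least $1/2$ for all $n\ge n_0$. By (ii) and dominated convergence this probability tends to zero, a contradiction.

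For the last assertion, the shifts of the difference of the two phases form a $p$-periodic sequence. So in almost every ergodic component this difference takes finitely many values. Each phase is uniform there, since $T^p$ rotates it by $\alpha$. Their joint law is thus singular with respect to the product of its marginals. This is impossible for variables that are conditionally independent given the finite-valued $X_C$. ∎

**Lemma 3:** Let $A,B$ be eventually periodic, let $C,D$ be finite, and let $P\in\mathcal H$ be ergodic. There is a multiple $N_0$ of $q$ such that, for every multiple $N$ of $N_0$, the finitely many ergodic components of $P$ under $T^N$ have the following properties.

(a) Under each component, the restrictions of $X$ to the classes are independent.

(b) Each component $\nu$ satisfies the hypothesis. If $\nu(w)>0$, the law of $X_A$ under $\nu(\cdot\mid w)$ depends only on $w$ and the marginal of $\nu$ on $A^+$. The same holds for $B$ and $B^+$.

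(c) If $\nu(w)>0$ and $\nu'(w)>0$, the product of the marginal of $\nu'$ on $A^+$ and that of $\nu$ on $B^+$ is a component, and it gives $w$ positive probability.

Parts (b) and (c) also hold for every translate of the hypothesis.

*Proof:* The hypothesis bounds the mutual information of $X_A$ and $X_B$ by $H(X_C)$. Translating finite sets gives the same bound for $X_{A^+}$ and $X_{B^+}$. The law $P$ has at most $q$ ergodic components under $T^q$, so this mutual information is finite under each of them.

Let $P'$ be one of these components, with marginals $\mu_1,\mu_2$ on $A^+,B^+$. Then $P'$ has a $T^q$-invariant density with respect to $\mu_1\times\mu_2$. Being ergodic, it is the normalized restriction of the product to an atom $Q$ of its invariant $\sigma$-field.

Let $\Lambda$ be the group of common eigenvalues of $T^q$ for $\mu_1$ and $\mu_2$. For $\lambda\in\Lambda$, take corresponding eigenfunctions $f_\lambda,g_\lambda$ of modulus one. The functions $f_\lambda\otimes\bar g_\lambda$ are orthonormal and invariant, hence constant on $Q$. Bessel's inequality for $1_Q$ shows that $\Lambda$ is finite.

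Let $n$ be a multiple of $|\Lambda|$. The $T^{qn}$-invariant functions of the product are spanned by products of eigenfunctions whose eigenvalues satisfy $(\lambda\lambda')^n=1$ (for the spectral facts used here, see [6]). Then $\lambda^n=\lambda'^{-n}\in\Lambda$, so $\lambda$ and $\lambda'$ have finite orders $k$ and $k'$. The number $\gcd(k,k')$ divides $|\Lambda|$, and hence $n$. If a prime divided the common order of $\lambda^n$ and $\lambda'^n$, it would occur in both $k$ and $k'$ to a higher power than in $n$. So $\lambda^n=\lambda'^n=1$.

The $T^{qn}$-invariant $\sigma$-field of the product is therefore the product of those of the factors. Its ergodic components, which include those of $P'$, are product measures. Apply this to each $P'$ and to the finitely many translates of $A^+$ and $A^-$. A measure that factors over several bipartitions factors over their common refinement. This gives (a).

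By (a), a component is determined by its marginals $\Phi_A$ on $A^+$ and $\Phi_B$ on $B^+$. Regard these as random variables under $P$. Frequencies at large positive times show that $\Phi_A$ is a function of $X_A$ and $\Phi_B$ is a function of $X_B$. Hence $(X_A,\Phi_A)$ and $(X_B,\Phi_B)$ are independent under $P(\cdot\mid w)$, which gives (b) and (c). The assertion about translates follows because $T$ permutes the components. ∎

The following theorem is due to Chandgotia, Han, Marcus, Meyerovitch and Pavlov [2]. It needs no positivity assumption.

**Lemma 4:** Every stationary nearest-neighbor Markov random field on $\mathbb Z$ with a finite alphabet is a Markov chain.

A finite matroid is *entropic* if there are discrete random variables $Y_e$ and a number $h>0$ such that $H(Y_J)=h\operatorname{rank}(J)$ for all $J$. Kühne and Yashfe [9] proved that no algorithm decides whether a finite matroid is entropic. We use this in the following form.

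**Lemma 5:** It is undecidable whether a system, as defined in the proof of Theorem 4, has a finite-valued solution in which some variable is nonconstant.

*Proof:* Given a matroid, delete its loops and keep one element of each parallel class. This does not affect whether it is entropic. If no circuit remains, it is entropic, so assume there is one.

Require every basis to be independent, and every element of a circuit to be a function of the others. For each pair $e\ne f$ add a variable $Y_{ef}$. Require $Y_e,Y_f,Y_{ef}$ to be pairwise independent, each being a function of the other two. In any solution all variables have one entropy $h$, and $H(Y_J)=h\operatorname{rank}(J)$. So a nonconstant solution makes the matroid entropic.

Conversely, take an entropic representation and a circuit, which has at least three elements. Every possible joint value $y$ on the circuit has probability $\prod_{e\ne f}P(Y_e=y_e)$, for each choice of $f$. The numbers $P(Y_e=y_e)$ are therefore equal. Any two variables of the circuit are independent, so each is uniform. All variables that lie in circuits have the same entropy, and hence the same number $n\ge2$ of values.

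A variable lying in no circuit is independent of the others, and may be replaced by a uniform variable with $n$ values. Label all values by $\mathbb Z/n\mathbb Z$ and put $Y_{ef}=Y_e+Y_f$. This is a nonconstant solution. ∎
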